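# Reduction of Projected Dynamical Systems to Classical Flows without Regularity or Polyhedrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Nagurney proved that a projected dynamical system (PDS) on a polyhedron inherits the stability of a classical flow on the minimal face, provided that the equilibrium is regular. We consider a Lipschitz field on an arbitrary closed convex set in $R^n$, at an arbitrary equilibrium. We construct an explicit ordinary differential equation on a subspace, with continuous right-hand side, which is locally the minimal face flow in their setting. It is exponentially stable exactly when the PDS is, with the same decay rate, and no flow of the same form on a smaller subspace has this property for all fields. At hyperbolic equilibria, which are defined without derivatives, the two systems are both exponentially stable or both unstable. On polyhedra, for a suitable choice of a penalty term, their stability and asymptotic stability agree at any dynamically isolated equilibrium. Examples show that these hypotheses cannot be omitted. Finally, for every such set and field, almost every perturbation of the form $\sigma x-q$ makes all equilibria hyperbolic, with stability decided by eigenvalues.

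**Key Words.** Projected dynamical systems, variational inequalities, stability theory, degenerate equilibria, flat subspace flows.

## 1. Introduction

Projected dynamical systems (Ref. 1) describe adjustment processes whose rest points solve a variational inequality. Their right-hand sides jump at the boundary of the feasible set $K$, so the stability theory of ordinary differential equations does not apply to them directly.

Zhang and Nagurney (Ref. 2) asked whether that theory can nevertheless be used. Their main result, Theorem 3.4 of Ref. 2, assumes that $K$ is a polyhedron and that the equilibrium $x^*$ is regular, meaning that $-F(x^*)$ lies in the relative interior of the normal cone. Stability, asymptotic stability, and finite-time attraction then pass to the PDS from a classical system, the minimal face flow (MFF).

Three other lines of work bear on the question. First, Lewis and Tian (Ref. 3) showed that convergent subgradient curves reach an identifiable manifold in finite time. This allows curved sets, but it gives a classical flow only under partial smoothness and nondegeneracy. Secondly, linearization principles transfer exponential stability from a first approximation, which may itself be nonsmooth. See Quittner (Ref. 4) and Neustupa (Ref. 5) for variational inequalities, Kato (Ref. 6) and Ruess (Ref. 7) for accretive operators, and Refs. 8 and 9 for complementarity and Filippov systems. Thirdly, Hauswirth, Dörfler, and Teel (Ref. 10) approximated a PDS by penalized equations in the full space. They obtained practical stability in general, and asymptotic stability for strongly monotone fields.

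This paper gives a reduction that needs no regularity, no polyhedrality, and no derivative of the field or of the projection. Place $x^*$ at the origin. Let $S^*$ be spanned by the directions in which $\langle F(0),x\rangle$ grows at most quadratically on $K$, and let $P$ be the orthogonal projection onto $S^*$. The basic instance of the reduced flow is

$$\dot u=-PF(u)-\nabla V(u),\qquad V(u)=\min_{x\in K}\Big\{\langle F(0),x\rangle+\tfrac23\|u-Px\|^{3/2}\Big\},\qquad u\in S^*. \tag{1}$$

Our main result, Theorem 3.3, shows that for Lipschitz $F$ this flow always decides exponential stability, and that it decides stability and instability at hyperbolic equilibria. With a steeper penalty, it decides them at dynamically isolated equilibria on polyhedra. The theorem of Ref. 2 is recovered as a special case.

Several ingredients are borrowed. The function $V$ is a smoothed relative of the $\mathcal U$-Lagrangian (Ref. 11). Comparing two flows through their resolvents is the idea of Ref. 7, and the exponential stability assertions in Theorems 3.1, 4.1, and 4.2 are forms of the linearization principles just cited. Lemma 3.4 is an elementary case of the continuation principle of Refs. 12 and 13. What we believe to be new is the reduction to (1), the minimality of $S^*$, the transfer of instability in this generality, and generic hyperbolicity on arbitrary convex sets.

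Section 2 collects definitions, basic estimates, and two examples. Section 3 introduces the reduced flow and proves the main theorem. Section 4 gives tests for hyperbolicity and shows that it is generic. Section 5 concludes.

## 2. Background and Preliminaries

Throughout, $K\subset R^n$ is nonempty, closed, and convex, with projection $P_K$, tangent cones $T_K$, and normal cones $N_K$. The map $F:R^n\to R^n$ is Lipschitz with constant $L$, and $B_r$ is the closed ball of radius $r$ about $0$. A field that is Lipschitz only near the equilibrium, as in our examples, is first composed with the projection onto a small ball. The PDS is

$$\dot x=P_{T_K(x)}(-F(x)),\qquad\text{or equivalently}\qquad \dot x\in-F(x)-N_K(x) \tag{2}$$

(cf. Ref. 10). Its equilibria are the solutions of $VI(F,K)$, that is, the points $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$.

We fix a solution and translate it to $x^*=0$. Put

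$$c=F(0),\qquad G=F-c,\qquad J(z)=P_K(z-c).$$

Let $\varphi(x)=\langle c,x\rangle$ on $K$ and $\varphi=+\infty$ elsewhere. Then $\varphi\ge0=\varphi(0)$ and $J=(I+\partial\varphi)^{-1}$, and (2) reads $\dot x\in-\partial\varphi(x)-G(x)$.

Stability and asymptotic stability have their usual local meanings. The origin is exponentially stable if, for some $b,\nu>0$, all solutions starting near it satisfy $\|x(t)\|\le be^{-\nu t}\|x(0)\|$. The supremum of such $\nu$ is the decay rate.

**Definition 2.1.** A *system* is a triple $(S,V,H)$, where $S$ is a subspace of $R^n$, $V:S\to[0,\infty]$ is convex and lower semicontinuous with $V(0)=0$, and $H:S\to S$ is $L$-Lipschitz with $H(0)=0$. Its flow is

$$\dot u\in-\partial V(u)-H(u), \tag{3}$$

and its resolvent is $\tilde J=(I+\partial V)^{-1}:S\to S$.

The PDS is the system $(R^n,\varphi,G)$. Both $\tilde J$ and $I-\tilde J$ are firmly nonexpansive and vanish at $0$. We need the following standard facts (Ref. 14, Chapter III).

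**Lemma 2.1.** For every $u(0)\in\operatorname{dom}\partial V$, (3) has a unique locally Lipschitz solution on $[0,\infty)$. Put $p=-\dot u-H(u)$. There is $a\ge1$, depending only on $L$, such that:

(i) any two solutions satisfy $\|u(t)-v(t)\|\le e^{Lt}\|u(0)-v(0)\|$;

(ii) if $p_0\in\partial V(u(0))$, then $\|u(t)\|+\|p(t)\|\le a(\|u(0)\|+\|p_0\|)$ for almost all $t\in[0,1]$;

(iii) some $p_1\in\partial V(u(1))$ satisfies $\|u(1)\|+\|p_1\|\le a\|u(0)\|$.

**Proof.** Existence, uniqueness, and the chain rule $(d/dt)V(u)=\langle p,\dot u\rangle$ are in Ref. 14. Monotonicity of $\partial V$ gives (i), and also

$$(d/dt)\|u-u(0)\|\le\|p_0+H(u(0))\|+L\|u-u(0)\|.$$

Applying (i) to $u$ and its small time shifts, we get $\|\dot u(t)\|\le e^{Lt}\|p_0+H(u(0))\|$, which yields (ii).

Since $\langle p,u\rangle\ge V(u)$, we have on $[0,1]$

$$(d/dt)\big[\|u\|^2/2+tV(u)\big]+t\|\dot u\|^2/2\le(L+L^2/2)\|u\|^2.$$

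Integrating, we find $s\in(1/2,1)$ at which $p(s)\in\partial V(u(s))$ and $\|p(s)\|$ is at most a constant times $\|u(0)\|$. Apply (ii) from time $s$ and use the closedness of the graph of $\partial V$. After enlarging $a$, this gives (iii). □

Extend the map $u(0)\mapsto u(1)$ by continuity to the closure of $\operatorname{dom}\partial V$, which is convex, and precede it by the projection of $R^n$ onto that closure. The result is the *time-one map* $\Psi:R^n\to S$. It is $e^L$-Lipschitz and fixes $0$. By (iii),

$$\Psi(B_r)\subset\tilde J(S\cap B_{ar}). \tag{4}$$

By (i), the flow and the iterates of $\Psi$ have the same stability properties and decay rate. We write $\Phi$ for the time-one map of the PDS.

**Definition 2.2.** A *chain* is a bounded sequence $(x_k)_{k\in Z}$ in $R^n$. Its amplitude is $\sup_k\|x_k\|$, and its $\Psi$-error is $\sup_k\|x_{k+1}-\Psi x_k\|$. Let $\mu_\Psi(r)$ be the infimum of the $\Psi$-errors of chains of amplitude $r$.

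The origin is *hyperbolic* if $\mu_\Psi(r)\ge\eta r$ for some $\eta>0$ and all small $r$. It is *dynamically isolated* if some ball about it contains no nonzero solution defined for all $t\in R$.

**Lemma 2.2.** For any system, the following statements hold:

(i) the origin is exponentially stable if and only if it is stable and hyperbolic;

(ii) if it is dynamically isolated, there is $\rho>0$ such that $\inf_{r\le s\le\rho}\mu_\Psi(s)>0$ for each $r\in(0,\rho]$;

(iii) if $\Psi$ is positively homogeneous, the origin is hyperbolic if and only if there is no nonzero bounded solution on $R$.

**Proof.** (i) Under exponential stability, there is $m$ with $\|\Psi^mx\|\le\|x\|/2$ near $0$. A chain of small amplitude $r$ and error $E$ satisfies $\|x_{k+m}\|\le r/2+me^{Lm}E$. Hence $E\ge r/(2me^{Lm})$.

Conversely, let the origin be stable, with $\mu_\Psi(r)\ge\eta r$ for $r\le\rho$. For small $x_0\ne0$, the orbit $x_k=\Psi^kx_0$ stays in $B_\rho$. Setting $x_k=0$ for $k<0$ gives a chain with error $\|x_0\|$, so $\|x_k\|\le\|x_0\|/\eta$ for all $k$.

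Choose $N$ such that, among any $N+1$ points of $B_{1/\eta}$, two are less than $\eta/2$ apart. Then $\|x_i-x_j\|<\eta\|x_0\|/2$ for some $0\le i<j\le N$. Repeating $x_i,\dots,x_{j-1}$ periodically gives a chain with error below $\eta\|x_0\|/2$, and hence with amplitude below $\|x_0\|/2$. Thus every small orbit halves its norm within $N$ steps, which proves exponential stability.

(ii) Let $B_{e^L\rho}$ be an isolating ball. Suppose that some chains have amplitudes in $[r,\rho]$ and errors tending to zero. Shift them so that $\|x_0\|\ge r/2$ and take a diagonal limit. This is a nonzero two-sided orbit of $\Psi$ in $B_\rho$. It is interpolated by a solution in $B_{e^L\rho}$, a contradiction.

(iii) Here $\mu_\Psi(r)=r\mu_\Psi(1)$. A nonzero bounded solution on $R$ gives $\mu_\Psi(1)=0$. If there is none, (ii) gives $\mu_\Psi(1)>0$. □

For a linear flow, (iii) is the usual condition that no eigenvalue lies on the imaginary axis.

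**Definition 2.3.** A vector $w$ is a *flat direction* if there are $x_k\in K$ and $t_k\downarrow0$ with

$$x_k/t_k\to w,\qquad \sup_k\varphi(x_k)/t_k^2<\infty. \tag{5}$$

The *flat subspace* $S^*$ is the span of the flat directions.

The flat directions form the domain of the second subderivative of $\varphi$ at $0$ (Ref. 15, Chapter 13). They lie in the critical cone $\Gamma=T_K(0)\cap c^\perp$, and they may span less than $\Gamma$ does. For instance, if $K=\{x_3\ge x_1^2+|x_2|^{3/2}\}$ and $c=(0,0,1)$, then $\Gamma$ is a plane and $S^*$ is the $x_1$-axis.

If $K$ is a polyhedron, every vector of $\Gamma$ is flat. Moreover, by Theorem 4.1.1 of Ref. 16,

$$J(z)=P_\Gamma(z),\qquad\text{for all small }z. \tag{6}$$

Since $\Gamma$ is the normal cone to $N_K(0)$ at $-c$, the solution is regular exactly when $\Gamma$ is a subspace. For a polyhedron, $S^*=\Gamma$ is then the span of the minimal face, and the MFF is $\dot u=-P_{S^*}F(u)$.

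The next two examples show what can go wrong without polyhedrality or regularity.

**Example 2.1.** Let $K=\{x_2\ge x_1^2/2\}$ and $F(x)=(\alpha x_1+\beta x_1x_2,\,1)$. The minimal face is $\{0\}$, while $S^*$ is the $x_1$-axis. Solutions starting near $0$ reach the boundary in time $O(\|x(0)\|)$ and then obey

$$\dot x_1=-\big[(1+\alpha)x_1+\beta x_1^3/2\big]/(1+x_1^2).$$

The origin is exponentially stable exactly when $\alpha>-1$, so curvature matters. For $\alpha=-1$ and $\beta\neq0$, it is dynamically isolated. It is then asymptotically stable if $\beta>0$ and unstable if $\beta<0$, although the restriction of $F$ to $S^*$ does not involve $\beta$.

**Example 2.2.** Let $K=\{x_2\ge0\}$ and $F(x)=(-\beta x_1x_2,\,x_2+x_1^2)$, with $\beta=\pm1$. All boundary points are equilibria, $x_2(t)\le e^{-t}x_2(0)$, and $|x_1(t)|\le e^{x_2(0)}|x_1(0)|$. Hence the origin is stable but not asymptotically stable.

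Replace the constraint by a continuous nonincreasing penalty force $g$ that vanishes on $[0,\infty)$:

$$\dot u_1=\beta u_1u_2,\qquad \dot u_2=-u_2-u_1^2+g(u_2).$$

If $\beta=1$, then $(d/dt)\|u\|^2/2\le-u_2^2$, and LaSalle's principle gives asymptotic stability. If $\beta=-1$, the region $\{u_1>0,\ u_2\le0\}$ is forward invariant, and $u_1$ is nondecreasing there. On the limit set of a small solution in this region, $u_1$ would be a positive constant and $u_2$ would vanish, contradicting the second equation. So the origin is unstable.

## 3. Local Properties without Regularity

Given a subspace $S$, let $P$ and $Q$ be the orthogonal projections onto $S$ and $S^\perp$. Put

$$\omega(r)=\max_{z\in B_r}\|QJz\|.$$

**Definition 3.1.** A *gauge* is an increasing homeomorphism $\kappa$ of $[0,\infty)$ with $\kappa(t)\le t$ on $[0,1]$. For a gauge $\kappa$ and a subspace $S\supset S^*$, define on $S$

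$$\Theta(v)=\int_0^{\|v\|}\kappa^{-1}(s)\,ds,\qquad V_\kappa(u)=\inf_{x\in K}\{\varphi(x)+\Theta(u-Px)\}. \tag{7}$$

The *flat subspace flow* (FSF) is

$$\dot u=-PG(u)-\nabla V_\kappa(u),\qquad u\in S. \tag{8}$$

The principal choice is $S=S^*$, for which $PG=PF$. With $\kappa(t)=t^2$, it gives (1).

**Definition 3.2.** The *defect* of a system $(S,V,H)$ is

$$\epsilon(r)=\omega(r)+\max_{z\in S\cap B_r}\big(\|Jz-\tilde Jz\|+\|H(z)-PG(z)\|\big).$$

We write $\delta(r)=\sqrt{r\epsilon(r)}$.

Since $\epsilon$ is nondecreasing and $\epsilon(r)\le(3+2L)r$, we have

$$\epsilon(r)\le\sqrt{3+2L}\,\delta(r),\qquad \lambda\delta(r)\le\delta(\lambda^2r)\quad\text{for }\lambda\ge1. \tag{9}$$

Four lemmas prepare the main results. The first characterizes the flat subspace.

**Lemma 3.1.** We have $S\supset S^*$ if and only if $\omega(r)=o(r)$. In this case, for all small $r>0$,

$$x\in K,\quad\|Px\|\le r,\quad\varphi(x)\le r^2\qquad\Longrightarrow\qquad\|Qx\|\le r. \tag{10}$$

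**Proof.** Let $S\supset S^*$. Take nonzero $z_k\to0$, and put $x_k=Jz_k$ and $t_k=\|z_k\|$. Then $\|x_k\|\le t_k$ and $\varphi(x_k)\le\langle z_k-x_k,x_k\rangle\le t_k^2$. Every limit point of $x_k/t_k$ is therefore flat, and so $Qx_k/t_k\to0$. Thus $\omega(r)=o(r)$.

Suppose that (10) fails for some $r_k\downarrow0$ and points $x_k$. Multiplying $x_k$ by a factor in $(0,1)$, we keep the hypotheses and obtain $\|Qx_k\|=r_k$. A limit point of $x_k/r_k$ is then a flat direction outside $S$, which is impossible.

Conversely, let $\omega(r)=o(r)$, and let $w$ satisfy (5) with $\varphi(x_k)\le bt_k^2$. Fix $m>0$, and put $z_k=mt_kQw$ and $\xi_k=Jz_k$. Firm nonexpansiveness gives

$$\|\xi_k\|^2\le\langle z_k,\xi_k\rangle\le\|z_k\|\,\omega(\|z_k\|),$$

so $\xi_k=o(t_k)$. By the subgradient inequality,

$$bt_k^2\ge\varphi(x_k)\ge\langle z_k-\xi_k,x_k-\xi_k\rangle=t_k^2\big(m\|Qw\|^2+o(1)\big).$$

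As $m$ is arbitrary, $Qw=0$. □

**Lemma 3.2.** Let $S\supset S^*$. Then $V_\kappa$ is convex and continuously differentiable, and its gradient is Lipschitz if $\kappa(t)=ht$. The FSF is the flow of the system $(S,V_\kappa,PG)$, whose defect satisfies

$$\epsilon(r)\le3\omega(4r)+2\kappa(r),\qquad\text{for all small }r. \tag{11}$$

**Proof.** Clearly $V_\kappa$ is finite, convex, and nonnegative, with $V_\kappa(0)=0$. On a sublevel set of the expression minimized in (7), both $\varphi(x)$ and $Px$ are bounded. Applying (10) to a fixed small multiple of $x$ shows that $x$ is bounded too. So the infimum is attained, say at $\xi$.

The differentiable function $\varphi(\xi)+\Theta(\cdot-P\xi)$ majorizes $V_\kappa$ and equals it at $u$. Hence the convex function $V_\kappa$ is differentiable everywhere, and therefore $C^1$. Its gradient at $u$ is $p=\nabla\Theta(u-P\xi)$. By the optimality of $\xi$ and the definition of $\Theta$,

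$$p\in\partial\varphi(\xi),\qquad\|u-P\xi\|=\kappa(\|p\|). \tag{12}$$

For $\kappa(t)=ht$, $V_\kappa$ is the Moreau envelope of $u\mapsto\inf\{\varphi(x):Px=u\}$, so its gradient is $1/h$-Lipschitz.

Now let $r$ be small, $z\in S\cap B_r$, $u=\tilde Jz$, and $p=z-u$. Then $\|u\|,\|p\|\le r$. By (12),

$$\|P\xi\|\le2r,\qquad\varphi(\xi)\le\langle p,P\xi\rangle\le2r^2.$$

So (10) gives $\|Q\xi\|\le2r$, and hence $\|\xi+p\|\le4r$. Since $\xi=J(\xi+p)$, we obtain $\|Q\xi\|\le\omega(4r)$ and $\|\xi-u\|\le\omega(4r)+\kappa(r)$. Finally,

$$\|Jz-u\|\le\|J(u+p)-J(\xi+p)\|+\|\xi-u\|\le2\|\xi-u\|,$$

which proves (11). □

In particular, (8) has a continuous right-hand side and unique forward solutions.

A solution of the PDS may begin with a fast transient that a reduced flow does not reproduce. We therefore compare the two time-one maps only at points that one of the flows has already reached.

**Lemma 3.3.** There is $C\ge1$, depending only on $L$, such that for every system and every $r>0$,

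$$\|\Phi w-\Psi w\|\le\delta(Cr),\qquad\forall w\in\Phi(B_r)\cup\Psi(B_r). \tag{13}$$

**Proof.** Apply (4) to the PDS or to the given system, as appropriate. It gives $z\in B_{ar}$ such that $w$ is one of the points

$$x_0=Jz,\qquad u_0=\tilde JPz.$$

By firm nonexpansiveness,

$$\|Jz-JPz\|^2\le\langle Jz-JPz,Qz\rangle\le2ar\,\omega(ar).$$

Consequently,

$$\|x_0-u_0\|\le\sqrt2\,\delta(ar)+\epsilon(ar). \tag{14}$$

Let $x(t)$ solve the PDS from $x_0$, and let $u(t)$ solve (3) from $u_0$. Put $y=-\dot x-G(x)$ and $p=-\dot u-H(u)$. We have $z-x_0\in\partial\varphi(x_0)$ and $Pz-u_0\in\partial V(u_0)$. So Lemma 2.1(ii) gives, almost everywhere on $[0,1]$,

$$\|x\|+\|y\|\le R,\qquad\|u\|+\|p\|\le R,\qquad R:=2a^2r.$$

Since $x=J(x+y)$, we have $\|Qx\|\le\epsilon(R)$. Since $u=\tilde J(u+p)$, the vector $d=J(u+p)-u$ satisfies $\|d\|\le\epsilon(R)$ and $p-d\in\partial\varphi(u+d)$. Monotonicity gives $\langle x-u-d,\,y-p+d\rangle\ge0$, and hence

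$$\langle x-u,y-p\rangle\ge-\|d\|\big(\|x-u\|+\|y-p\|\big)\ge-2R\epsilon(R).$$

Furthermore,

$$\begin{aligned}\langle x-u,G(x)-H(u)\rangle&=\langle x-u,G(x)-G(u)\rangle+\langle Qx,G(u)\rangle+\langle x-u,PG(u)-H(u)\rangle\\&\ge-L\|x-u\|^2-(L+2)R\epsilon(R).\end{aligned}$$

Adding the two estimates, we obtain

$$(d/dt)\|x-u\|^2/2\le L\|x-u\|^2+(L+4)\delta(R)^2.$$

By Gronwall's inequality, (14), and (9), $\|\Phi x_0-\Psi u_0\|$ is at most $\delta(R)$ times a constant depending only on $L$. The same is then true of

$$\|\Phi w-\Psi w\|\le\|\Phi x_0-\Psi u_0\|+e^L\|x_0-u_0\|.$$

The second inequality in (9) absorbs the constant. □

The last lemma takes the place of the unstable eigenvector used in smooth instability proofs.

**Lemma 3.4.** Let $T_s:R^n\to R^n$, $0\le s\le2$, be jointly continuous in $(s,x)$, with $T_s(0)=0$. Suppose that no $T_s$ has a nonzero two-sided orbit in $B_\rho$, where $\rho>0$. Then the origin is asymptotically stable for all $T_s$ or unstable for all $T_s$.

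**Proof.** Call $x$ *confined* for $s$ if its forward orbit under $T_s$ stays in $B_\rho$. For each $\tau>0$ there is $N$, independent of $s$, such that confined points satisfy

$$\|T_s^kx\|<\tau,\qquad\forall k\ge N. \tag{15}$$

Otherwise, shifting the offending orbits and taking a diagonal limit would give a nonzero two-sided orbit of some $T_s$ in $B_\rho$. By continuity of the first $N$ iterates, there is also $\gamma(\tau)>0$, independent of $s$, such that confined points of $B_{\gamma(\tau)}$ satisfy $\|T_s^kx\|<\tau$ for all $k\ge0$.

Put $U=B_{\gamma(\rho/2)}$. Let $\Sigma$ be the set of $s$ for which every point of $U$ is confined. This set is closed. For $s\in\Sigma$, the preceding paragraph shows that the origin is asymptotically stable and that orbits from $U$ stay in $B_{\rho/2}$. By (15), $T_s^mU\subset\operatorname{int}U$ for some $m\geq 1$. For $s'$ near $s$, we then have $T_{s'}^mU\subset U$ and $T_{s'}^kU\subset B_\rho$ for $k\le m$. So $\Sigma$ is also open, and it is either empty or all of $[0,2]$.

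It remains to show that $s\in\Sigma$ whenever the origin is stable for $T_s$. The confined points of $U$ form a closed set containing $0$. The orbit of such a point stays in $B_{\rho/2}$ and tends to $0$. Nearby orbits follow it into a neighborhood of $0$ which, by stability, consists of confined points. So this set is also open in $U$. Since $U$ is connected, it equals $U$. □

We can now compare the PDS with any system of small defect.

**Theorem 3.1.** Let $(S,V,H)$ be a system. Put $\ell=1+2e^L$ and $C_1=\ell^2C$. Then

$$\mu_\Psi(r)\le\ell\mu_\Phi(r)+\delta(Cr),\qquad\mu_\Phi(r)\le\ell\mu_\Psi(r)+\delta(Cr). \tag{16}$$

Moreover:

(i) If $\epsilon(r)=o(r)$, the origin is exponentially stable for the PDS if and only if it is so for the system, with the same decay rate. It is hyperbolic for both or for neither.

(ii) If $\max\{\mu_\Phi(r),\mu_\Psi(r)\}>\delta(C_1r)$ for all small $r>0$, the origin is asymptotically stable for both or unstable for both.

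(iii) If $\epsilon$ vanishes near $0$, the origin is stable for both or for neither, and asymptotically stable for both or for neither.

**Proof.** In a chain of amplitude $r$ and $\Phi$-error $E$, each $x_k$ is within $E$ of $\Phi(B_r)$. By (13), $\|\Phi x_k-\Psi x_k\|\le\delta(Cr)+2e^LE$. This gives the first inequality in (16). The second is symmetric.

(i) Here $\delta(r)=o(r)$, so the claim about hyperbolicity follows from (16). For fixed $m$, (13) gives

$$\Phi^m\Psi x-\Psi^{m+1}x=\sum_{j=1}^m\big[\Phi^{m-j}(\Phi\Psi^jx)-\Phi^{m-j}(\Psi\Psi^jx)\big]=o(\|x\|).$$

Suppose that $\|\Phi^kx\|\le be^{-\nu k}\|x\|$ for all $k$ and all small $x$, and let $0<\nu'<\nu$. Choose $m$ with $be^{L-\nu m}<e^{-\nu'(m+1)}$. Then

$$\|\Psi^{m+1}x\|\le e^{-\nu'(m+1)}\|x\|$$

near $0$, so the system is exponentially stable with rate $\nu'$. The roles of $\Phi$ and $\Psi$ can be exchanged.

(ii) Put $\Lambda_s=(1-s)\Phi+s\Psi$, and define

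$$T_s=\Phi\circ\Lambda_s\quad(0\le s\le1),\qquad T_s=\Lambda_{s-1}\circ\Psi\quad(1\le s\le2).$$

This family joins $\Phi^2$ to $\Psi^2$ through $\Phi\circ\Psi$. Take a two-sided orbit of some $T_s$ in $B_\rho$ and insert the intermediate points. We get a chain of amplitude $r\le e^L\rho$ with $x_{k+1}=\Lambda_{s_k}x_k$. Of any two consecutive $s_k$, at least one is $0$ or $1$.

Let $d_k=\|\Phi x_k-\Psi x_k\|$. If $s_{k-1}\in\{0,1\}$, then (13) gives $d_k\le\delta(Cr)$. Otherwise $s_{k-2}\in\{0,1\}$, so

$$\|x_k-\Phi x_{k-1}\|\le d_{k-1}\le\delta(Cr),$$

and (13) at $\Phi x_{k-1}$ gives $d_k\le\ell\delta(Cr)$. Both errors of the chain are thus at most $\ell\delta(Cr)\le\delta(C_1r)$. For small $\rho$, the hypothesis forces $r=0$. Lemma 3.4 now applies.

(iii) Choose $\rho>0$ with $\delta(C\rho)=0$, and suppose that the origin is stable for $\Psi$. For small $x$, all the points $\Psi^k\Phi x$ lie in $B_\rho$, and hence also in $\Phi(B_\rho)\cup\Psi(B_\rho)$. By (13) and induction,

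$$\Phi^{k+1}x=\Psi^k\Phi x,\qquad k\ge0. \tag{17}$$

So stability and asymptotic stability pass from $\Psi$ to $\Phi$. The converse is symmetric. □

The next theorem shows that no flat direction can be discarded.

**Theorem 3.2.** Fix $K$ and $c\in-N_K(0)$, and let $S$ be a subspace that does not contain $S^*$. There is an affine $F$ with $F(0)=c$ such that the origin is exponentially stable for every system of the form $(S,V,PG)$, but is not asymptotically stable for the PDS.

**Proof.** Take $w$ and $x_k$ as in (5), with $Qw\ne0$. Let $F=\nabla f$, where

$$f(x)=\langle c,x\rangle+\|Px\|^2/2-m\|Qx\|^2/2.$$

If $m$ is large enough, then $f(x_k)<0$ for all large $k$. Since $f$ is nonincreasing along the PDS, the solutions starting at these points do not converge to $0$. On the other hand, $PG(u)=u$ on $S$, so every solution of (3) satisfies $\|u(t)\|\le e^{-t}\|u(0)\|$. □

We now state the main result.

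**Theorem 3.3.** Let $K$ be closed and convex, let $F$ be Lipschitz, and let $x^*=0$ be any solution of $VI(F,K)$. Consider the FSF on a subspace $S\supset S^*$ with gauge $\kappa$.

(i) If $\kappa(t)=o(t)$, the origin is exponentially stable for the PDS if and only if it is so for the FSF, with the same decay rate. It is hyperbolic for both or for neither.

(ii) Let the origin be hyperbolic for the PDS. Let $\kappa(t)=o(t)$, or let $\kappa(t)=ht$ with $h>0$ sufficiently small. Then the origin is exponentially stable for both flows or unstable for both.

(iii) Let the origin be dynamically isolated for the PDS, and suppose that $K$ is a polyhedron or that $K\subset S$. There is a gauge $\kappa_0$ such that, whenever $\kappa\le\kappa_0$ near $0$, the origin is asymptotically stable for both flows or unstable for both. If $\mu_\Phi(r)\ge r^m$ for some $m\ge1$ and all small $r$, one may take $\kappa_0(t)=t^{2m}$.

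(iv) Let $K$ be a polyhedron. The origin is stable, or asymptotically stable, for the PDS if and only if it is so for

$$\dot u=P_{T_\Gamma(u)}(-PG(u)),\qquad u\in\Gamma. \tag{18}$$

If the solution is regular and $S=S^*$, then (18), the FSF, and the MFF coincide near $0$.

**Proof.** (i) Lemmas 3.1 and 3.2 give $\epsilon(r)=o(r)$. Apply Theorem 3.1(i).

(ii) Let $\mu_\Phi(r)\ge\eta r$ for small $r$, and let $h\in(0,1]$ satisfy $C_1\sqrt{3h}<\eta$. For either kind of gauge, (11) gives $\delta(r)\le\sqrt{3h}\,r$ for small $r$. Thus Theorem 3.1(ii) applies. By (16), the origin is hyperbolic for the FSF as well. In the stable case, Lemma 2.2(i) gives exponential stability for both flows.

(iii) In both cases $\omega$ vanishes near $0$; for a polyhedron this follows from (6). So (11) gives $\delta(r)^2\le2r\kappa(r)$ for small $r$. With $\rho$ from Lemma 2.2(ii), put

$$\underline\mu(r)=\inf\{\mu_\Phi(s):\min(r,\rho)\le s\le\rho\},\qquad\kappa_0(t)=\int_0^t\min\{1,\underline\mu(s/C_1)^2\}\,ds.$$

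The function $\underline\mu$ is positive and nondecreasing on $(0,\infty)$. Hence $\kappa_0$ is a gauge, and $\kappa_0(C_1r)\le C_1r\mu_\Phi(r)^2$ for $r\le\rho$. For small $r$,

$$\delta(C_1r)\le\sqrt2\,C_1r\,\mu_\Phi(r)<\mu_\Phi(r),$$

and Theorem 3.1(ii) applies. If $\mu_\Phi(r)\ge r^m$ and $\kappa(t)\le t^{2m}$, then $\delta(C_1r)=O(r^{m+1/2})$, and it applies again.

(iv) Equation (18) is the flow of the system $(S,V,PG)$ in which $V$ is the indicator function of $\Gamma$. By (6), its defect vanishes near $0$, so Theorem 3.1(iii) applies. In the regular case $\Gamma=S^*$, and $K$ contains a neighborhood of $0$ in $S^*$ on which $\varphi=0$. Hence $V_\kappa=0$ there, and all three flows are $\dot u=-PF(u)$. □

Part (iv) contains the stability and asymptotic stability assertions of Theorem 3.4 of Ref. 2. The finite-time assertion follows too. The MFF has a Lipschitz field, so its origin can attract in finite time only if $S^*=\{0\}$, and then (17) gives $\Phi^2x=0$ near $0$.

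At a nonregular solution on a polyhedron, the minimal face spans less than $S^*$. Theorem 3.2 then shows that the MFF gives the wrong answer for some affine field with the same value at $x^*$.

The examples mark the limits of (ii) and (iii). In Example 2.1 with $\alpha=-1$, the FSF on $S^*$ is the same for both signs of $\beta$. So hyperbolicity cannot be omitted from (ii), and the condition on $K$ cannot be omitted from (iii). In Example 2.2, every FSF is one of the penalized equations considered there. So isolation cannot be omitted from (iii).

## 4. First-Order Tests and Generic Properties

Section 3 used no derivatives. When derivatives exist at the single point $z^*=x^*-F(x^*)$, hyperbolicity takes a familiar form.

**Theorem 4.1.** Let $P_K$ be directionally differentiable at $z^*$, and let $F$ be directionally differentiable at $x^*=0$. Then $P_K'(z^*;\cdot)$ is the resolvent of a system $(R^n,V,F'(0;\cdot))$, which has the same exponential stability and decay rate as the PDS. The equilibrium is hyperbolic if and only if this system has no nonzero bounded solution on $R$. In that case, the two are both exponentially stable or both unstable.

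**Proof.** By Moreau's characterization (Ref. 17), a map is the resolvent of a proper lower semicontinuous convex function exactly when it is nonexpansive and is the gradient of a convex function. The maps $J(t\,\cdot)/t$ have these properties. Being nonexpansive, they converge locally uniformly to $P_K'(z^*;\cdot)$ as $t\downarrow0$. So the limit is $(I+\partial V)^{-1}$ for some such function $V$. It fixes $0$, so we may take $V\ge0=V(0)$.

Likewise, $G(t\,\cdot)/t\to F'(0;\cdot)$ locally uniformly. The system therefore has defect $o(r)$ and a positively homogeneous time-one map. Apply Theorem 3.1 and Lemma 2.2. □

For a polyhedron, (6) shows that this system is the PDS on $\Gamma$ with field $F'(0;\cdot)$.

**Theorem 4.2.** Let $P_K$ and $F\circ P_K$ be differentiable at $z^*$, with derivatives $A$ and $W$. Then $A$ is symmetric with range $S^*$. Let $A_0$ be its restriction to $S^*$, and define on $S^*$

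$$M=A_0^{-1}-I+P_{S^*}WA_0^{-1}. \tag{19}$$

(i) The equilibrium is exponentially stable if and only if all eigenvalues of $M$ have positive real part. The decay rate is then the least real part, understood as $+\infty$ if $S^*=\{0\}$.

(ii) It is hyperbolic if and only if $M$ has no eigenvalue on the imaginary axis. In that case, it is unstable if some eigenvalue has negative real part.

**Proof.** Since $P_K$ is nonexpansive and is the gradient of a convex function, $A$ is symmetric with $0\le A\le I$. A subspace satisfies $\omega(r)=o(r)$ exactly when it contains the range of $A$. By Lemma 3.1, that range is $S^*$.

On $S^*$, put

$$V(u)=\langle(A_0^{-1}-I)u,u\rangle/2,\qquad H=P_{S^*}WA_0^{-1}.$$

The resolvent of $V$ is $A_0$. Since $J(A_0^{-1}u)=u+o(\|u\|)$ and $G$ is Lipschitz, we have $G(u)=WA_0^{-1}u+o(\|u\|)$ on $S^*$. Hence $\|H\|\le L$, and $(S^*,V,H)$ is a system with defect $o(r)$. Its flow is $\dot u=-Mu$. Apply Theorem 3.1 and Lemma 2.2(iii). □

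If $F$ is differentiable at $x^*$, the last term of (19) is the compression of $\nabla F(x^*)$ to $S^*$. The term $A_0^{-1}-I$ accounts for curvature.

Finally, the eigenvalue test applies almost always, however irregular $K$ is. We drop the normalization $x^*=0$. The proof uses Robinson's normal map (Ref. 18) in a Sard-type argument; compare Ref. 19 for convex minimization.

**Theorem 4.3.** Let $K$ be closed and convex, and let $F$ be Lipschitz. Put $F_{\sigma,q}(x)=F(x)+\sigma x-q$. For every $\sigma\in R$ outside a countable set, and for almost every $q\in R^n$, every solution of $VI(F_{\sigma,q},K)$ satisfies the hypotheses of Theorem 4.2 and is hyperbolic.

**Proof.** Let $D$ be the set of points at which $P_K$ and $F\circ P_K$ are differentiable. By Rademacher's theorem, its complement is null. For $z\in D$, define $M(z)$ by (19) on the range of $\nabla P_K(z)$. Let $D_\sigma$ be the set of $z\in D$ for which $M(z)$ has an eigenvalue with real part $-\sigma$.

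The set $D_\sigma$ is measurable, since it is defined by a semialgebraic condition on the two derivatives. Each $z$ belongs to at most $n$ of these sets. Their intersections with any ball therefore have finite total measure, so only countably many of them have positive measure. Fix $\sigma$ with $D_\sigma$ null.

The map

$$\mathcal N(z)=F(P_Kz)+\sigma P_Kz+z-P_Kz$$

is Lipschitz, so it sends $D_\sigma\cup(R^n\setminus D)$ to a null set. Take $q$ outside that set. If $x$ solves $VI(F_{\sigma,q},K)$, then $z=x-F_{\sigma,q}(x)$ satisfies $P_Kz=x$ and $\mathcal N(z)=q$. Hence $z\in D\setminus D_\sigma$. Theorem 4.2 applies to $F_{\sigma,q}$ with the operator $M(z)+\sigma I$, which has no eigenvalue on the imaginary axis. □

## 5. Summary and Conclusions

The minimal face flow extends to every equilibrium of a Lipschitz PDS on a closed convex set. The face is replaced by the flat subspace, and a convex potential accounts for curvature and for degenerate constraints. With a gauge that is $o(t)$, the resulting classical flow always decides exponential stability and the decay rate. It decides stability and instability at hyperbolic equilibria, which are generic in the sense of Theorem 4.3. With a sufficiently small gauge, it does so at dynamically isolated equilibria on polyhedra.

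At nonhyperbolic equilibria of curved sets, Theorem 3.3(iii) gives a classical flow when the equilibrium is dynamically isolated, but it does not lower the dimension below that of $K$. Example 2.1 shows that a reduction to $S^*$ in this case must use values of $F$ off the flat subspace. Finding such a reduction is a natural next problem.
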